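\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\VaR}{\mathrm{VaR}_\alpha}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Risk-Averse Decision Policies Can Be Compared but Not Scored}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

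\begin{abstract}
Conformal methods for risk-averse decision making maximize a utility certificate under a coverage constraint. The constraint is marginal in \citet{kiyani} and action-conditional in \citet{zhu}. Both programs stand in for the oracle policy, which optimizes value-at-risk at every feature value. We show that no program of this kind can identify the oracle, and we show what can. (i) We construct an \emph{impostor}: a policy whose action, certificate, prediction set and label have exactly the same joint law as the oracle's, although its action is suboptimal everywhere. It can be as unsafe for individuals as marginal coverage permits. (ii) Among continuous, strictly monotone risk preferences, the oracle can be identified from this joint law if and only if the preference is expected utility. It can be learned by some algorithm if and only if the preference satisfies the weaker betweenness axiom. (iii) We give a learning rule based on pairwise bets between policies. Under a density condition it learns the value-at-risk oracle from a class of $N$ policies at rate $\sqrt{\log N/n}$, on arbitrary action and label spaces and without a model of the label distribution.
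\end{abstract}

\section{Introduction}

A hospital that adopts a model-driven treatment rule will ask for evidence that the rule is safe. Typically the rule is run on past patients, and its recommendations and promises are tabulated against the outcomes. The table shows how ambitious the promises were and how often they were kept, treatment by treatment. We ask whether such a table can single out the rule that makes the right risk-averse decision for each patient.

Let $(X,Y)\sim\mathcal D$ be a feature and a label. An agent sees $X$, takes an action $a(X)$, and receives utility $u(a(X),Y)$. It also announces a certificate $\nu(X)$, a utility level that it promises to reach. The ideal risk-averse agent makes the best promise that it can keep with probability $1-\alpha$ given $X$. We call it the \emph{oracle}. The oracle depends on the unknown law of $Y$ given $X$, so \citet{kiyani} instead maximize $\E[\nu(X)]$ subject to
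\begin{equation}\label{eq:marg}
\PP\bigl(u(a(X),Y)\ge\nu(X)\bigr)\ge1-\alpha,
\end{equation}
and solve this problem with prediction sets and a max-min rule. \citet{zhu} point out that \eqref{eq:marg} can hide a dangerous action behind safe ones. They require
\begin{equation}\label{eq:ac}
\PP\bigl(u(a(X),Y)\ge\nu(X)\mid a(X)=a\bigr)\ge1-\alpha\quad\text{for every action }a,
\end{equation}
and propose this as the risk-averse counterpart of decision calibration \citep{zhao}.

It is natural to continue. One could condition on the certificate, on the whole prediction set or on the label, and one could change the objective, in the hope that the best feasible policy is eventually the oracle. For a risk-neutral agent this hope is justified: if a class contains a pointwise optimal policy, then every policy of highest average utility in the class is pointwise optimal. We prove that for value-at-risk it fails for every choice of objective and constraints. The oracle can still be learned, but policies must be evaluated against one another.

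\textbf{On the evaluation side.} Call the joint law of $(a(X),\nu(X),Y)$ the \emph{record} of a policy. All the programs above are functions of the record. Theorem~\ref{thm:var} gives a policy with exactly the oracle's record whose action is never optimal. Its conditional value-at-risk can be zero for nearly everyone, while the oracle's is nearly maximal for everyone.

\textbf{On the decision theory side.} Theorem~\ref{thm:char} explains the failure by matching two classical axioms to two kinds of learning. Evaluation by records, and in particular loss minimization, works exactly for expected utility. Learning by an arbitrary algorithm works exactly under betweenness. Outside expected utility, optimal actions cannot be learned from a class of policies that carry no certificates. Certificates are therefore needed for learning as well as for reporting safety.

\textbf{On the algorithmic side.} When two policies announce different certificates, we let the higher bidder bet that its action will reach their midpoint. The oracle wins this bet in expectation. The max-min solution of the resulting game learns the oracle at the usual risk-neutral rate and tolerates misspecification (Theorem~\ref{thm:duel}). It yields approximate coverage conditional on $X$, and hence on the action, for any action space.

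\subsection{Related Work}

\paragraph{Conformal and contextual decision making.} The framework of \citet{kiyani} has been extended to counterfactual outcomes \citep{zheng} and to optimized certainty equivalents \citep{farzaneh}. \citet{tao} ask when conditional risk minimization reduces to a single risk minimization over the joint law. They give reductions for several risk measures, including conditional value-at-risk (CVaR), and examples where the reduction fails. Our obstruction differs from the impossibility of distribution-free conditional coverage \citep{vovk,barber}. It holds for two candidate policies, with exactly known records, one of which is the oracle.

\paragraph{Elicitation.} A real-valued functional minimizes an expected loss essentially when its level sets are convex \citep{gneiting,steinwart}. The closest negative result to ours is that the shortest prediction interval, which is the value-at-risk oracle for $u(a,y)=-|a-y|$, minimizes no expected loss \citep{brehmer}. Such a result leaves open constrained programs, and also lexicographic criteria, which do handle some non-elicitable functionals \citep{fissler}. An impostor rules out all of these. Losses that elicit an optimal action together with its value are known under expected utility \citep{othman,oesterheld}, and Theorem~\ref{thm:char} is a converse to that fact. Proposition~\ref{prop:bits} uses the polyhedral view of finite losses of \citet{lambert}.

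\paragraph{Non-expected utility.} Betweenness and its representation by local utility functions are due to \citet{dekel} and \citet{chew}. We reprove the case of Dekel's representation that we need. Our construction is related in spirit to the observation that agents who violate expected utility may prefer less information \citep{wakker}.

\paragraph{Learning by pairwise tests.} Estimation through pairwise tests goes back to Le Cam and Birg\'e. Our rule has the min-max form of the estimators of \citet{baraud}, and our proof of learnability uses the joint level sets of two candidates, as \citet{xie} do in reinforcement learning. What we add is a comparison that works for risk-averse decisions, and a proof that one-at-a-time evaluation cannot replace it.

\section{Risk-Averse Policies and Their Records}\label{sec:prob}

A \emph{decision problem} consists of an action space $\mathcal A$, a label space $\mathcal Y$ and a utility $u:\mathcal A\times\mathcal Y\to[0,1]$. A \emph{lottery} is a probability measure on $[0,1]$. A \emph{risk preference} is a map $\rho$ from lotteries to $[0,1]$ with $\rho(\delta_v)=v$. Our main example is value-at-risk at a level $\alpha\in(0,1/2)$,
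\[
\VaR(F)=\max\{v\in[0,1]:F([0,v))\le\alpha\}.
\]
Write $\rho_a(x)$ for the value of $\rho$ at the law of $u(a,Y)$ given $X=x$. The agent wants to attain, for each $x$,
\[
\boxed{\ \nu^*(x)=\sup_{a\in\mathcal A}\rho_a(x).\ }
\]
All functions of $x$ are assumed measurable. A \emph{policy} $h=(a,\nu)$ maps features to $\mathcal A\times[0,1]$. Its error at $x$ is the error of its certificate plus the regret of its action:
\[
e_h(x)=|\nu(x)-\nu^*(x)|+\bigl(\nu^*(x)-\rho_{a(x)}(x)\bigr).
\]
An \emph{oracle} is a policy with $e_h(X)=0$ almost surely.

The \emph{record} $\mathsf R(h)$ is the law of $(a(X),\nu(X),Y)$. It contains the full label, so it also shows what every other action would have earned. A \emph{criterion} for a decision problem is any asymmetric relation $\succ$ on records. It is \emph{consistent} if, for every distribution $\mathcal D$,
\[
\mathsf R(h^*)\succ\mathsf R(h)\quad\text{whenever $h^*$ is an oracle and $h$ is not.}
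\]
Every loss $\ell(a,v,y)$ defines a criterion through its expectation. So do the programs \eqref{eq:marg} and \eqref{eq:ac}, which rank feasible records above infeasible ones and then compare $\E[\nu(X)]$. A criterion may be nonlinear or discontinuous and may involve infinitely many constraints.

An \emph{impostor} is a policy $h=(a,\nu)$ that has the same record as an oracle and satisfies $\rho_{a(X)}(X)<\nu^*(X)$ almost surely. If a decision problem has an impostor under some distribution, it has no consistent criterion.

\subsection{Constructing Impostors for Value-at-Risk}

We use the \emph{coordinate problem} $\mathcal A=[K]$, $\mathcal Y=[0,1]^K$, $u(a,y)=y_a$. In this problem a policy with $\nu>0$ is equivalent to the prediction set $C(x)=\{y:y_{a(x)}\ge\nu(x)\}$, since the max-min rule applied to $C(x)$ returns $a(x)$ and $\nu(x)$. Equal records therefore give equal laws of $(C(X),Y)$, and our results also cover programs over prediction sets. All proofs are in Appendix~\ref{sec:proofs}.

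\begin{theorem}[Impostors]\label{thm:var}
Let $\rho=\VaR$.
\begin{enumerate}
\item[(a)] For every $\beta\in(\alpha,1]$ and $\eps\in(0,1)$ there are a coordinate problem, a distribution with $\nu^*(X)>1-\eps$ almost surely, and an impostor $(a,\nu)$ such that
\[
\PP_X\Bigl(\PP\bigl(u(a(X),Y)=0\mid X\bigr)=\beta\Bigr)\ge\frac\alpha\beta-\eps .
\]
\item[(b)] There is also an impostor for a coordinate problem and a distribution under which, given $X$, the utility of every action has a density on $[0,1]$ between $\alpha/2$ and $3$.
\end{enumerate}
\end{theorem}

Part (a) is sharp. By Markov's inequality, a policy satisfying \eqref{eq:marg} has conditional miscoverage at least $\beta$ on at most an $\alpha/\beta$ fraction of the population. In this respect, having the oracle's exact record protects individuals no better than marginal coverage does. For $\beta=1$, nearly an $\alpha$ fraction of the population receives the worst outcome with certainty. For $\beta$ close to $\alpha$, the expected regret is close to $1$. Part (b) shows that atoms are not the cause.

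The idea of the proof is to attach a cycle of reports to each label and to let the feature be a random edge of the cycle. The oracle announces the start of the edge and the impostor announces its end. Their records agree by symmetry. The difficulty is to make the start of every edge optimal, and the following example shows that two actions suffice for this.

\begin{example}
Fix a strictly increasing sequence $(v_k)_{k\in\Z}$ in $(0,1)$. \emph{Report $k$} means action $k\bmod2$ with certificate $v_k$. Draw a hidden index $J$ with $\PP(J=j)\propto0.9^{|j|}$. Given $J=j$, action $j\bmod2$ yields $v_j$ with probability $3\alpha/2$ and $v_{j+2}$ otherwise. The other action yields $0$ with probability $7\alpha/8$ and $v_{j+3}$ otherwise. Independently given $J$, let $X$ be uniform on
\[
(j,j+1),\quad(j+1,j+2),\quad(j+2,j+3),\quad(j+3,j).
\]
Each coordinate of $X$ is uniform on $\{J,\dots,J+3\}$ given $(J,Y)$. Announcing the first coordinate and announcing the second thus give the same record.

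Given $J=j$, report $k$ fails with probability $0,\frac78\alpha,\frac32\alpha,\frac78\alpha$ for $k-j=0,1,2,3$, and fails surely for $k-j\ge4$. At $X=(k,k-3)$ we know $J=k-3$, so $k$ is the highest report that fails with probability at most $\alpha$. At $X=(k,k+1)$ we have $J\in\{k,k-1,k-2\}$, and adjacent posterior weights have ratio $0.9^{\pm1}$. Reports $k$, $k+1$ and $k+2$ then fail with the weighted averages of
\[
(0,\tfrac78\alpha,\tfrac32\alpha),\qquad(\tfrac78\alpha,\tfrac32\alpha,\tfrac78\alpha),\qquad(\tfrac32\alpha,\tfrac78\alpha,1).
\]
The first average is below $\alpha$ and the other two exceed $\alpha$. Higher reports of the same parity fail at least as often. So the first coordinate is the oracle, and the second always takes the other, strictly worse, action.
\end{example}

\begin{remark}[Finitely many labels]\label{rem:finite}
The instance in Theorem~\ref{thm:var}(a) can be truncated to $O(k)$ utility values, the positive ones equally spaced. The two records then differ by $e^{-\Omega(k)}$ in total variation. Telling them apart from separate samples takes $e^{\Omega(k)}$ observations, while the pairwise bet of Section~\ref{sec:algo} needs a number independent of $k$.
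\end{remark}

One might try to expose an impostor by requiring longer reports. More information about the chosen action does not help. In Theorem~\ref{thm:var} the oracle's certificate determines the entire conditional law of its utility, so the impostor can append the same function of its own certificate and the records remain equal. For losses with finitely many reports, we can determine exactly how long a report must be.

\begin{proposition}[One Bit per Action]\label{prop:bits}
Let $\mathcal A=\{0,\dots,K\}$, $\mathcal Y=\{0,1\}^K$, $u(0,y)=v_0$ and $u(j,y)=v_jy_j$ for $j\ge1$, where $0<v_0<\dots<v_K\le1$. Consider a finite report set $\mathcal R$, a loss $\ell:\mathcal R\times\mathcal Y\to\mathbb R$ and a map $d:\mathcal R\to\mathcal A$. Suppose that for every label law $q$ with $q(y_j=0)\ne\alpha$ for all $j$, every minimizer $r$ of $\E_q\ell(r,Y)$ gives a $\VaR$-optimal action $d(r)$. Then $|\mathcal R|\ge2^K$, and this bound is attained.
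\end{proposition}

A risk-neutral agent needs only $K+1$ reports in the same problem.

\section{Characterization of Learnable Risk Preferences}\label{sec:char}

We now determine which preferences have impostors and which can be learned at all. Call $\rho$ \emph{regular} if it is continuous for weak convergence and strictly increasing for first-order stochastic dominance. It is \emph{expected utility} if $\rho(F)=\phi^{-1}(\int\phi\,dF)$ for a continuous, strictly increasing $\phi$. It satisfies \emph{betweenness} if each level set $\{F:\rho(F)=v\}$ is convex. Expected utility implies betweenness. The $\alpha$-expectile is regular and satisfies betweenness, but is not expected utility. Value-at-risk has convex level sets but is not regular, which is why we treat it separately.

We call $\rho$ \emph{learnable} if for all $\eps,\delta\in(0,1)$ and $N\ge1$ there is an $n$ with the following property. For every decision problem, feature space and class $\mathcal H$ of $N$ policies, some algorithm maps $n$ i.i.d.\ samples to a policy $\hat h$, not necessarily in $\mathcal H$, such that
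\[
\boxed{\ \PP\bigl(\E_X[e_{\hat h}(X)]\le\eps\bigr)\ge1-\delta\quad\text{for every $\mathcal D$ under which $\mathcal H$ contains an oracle.}\ }
\]
We call $\rho$ \emph{learnable without certificates} if the same holds for classes of action maps that contain an almost surely optimal one, with regret in place of $e_{\hat h}$.

\begin{theorem}[Characterization]\label{thm:char}
Let $\rho$ be regular.
\begin{enumerate}
\item[(a)] $\rho$ is learnable if and only if it satisfies betweenness. In that case $n=O(\log(2N/\delta))$ samples suffice, with a constant depending only on $\rho$ and $\eps$.
\item[(b)] If $\rho$ satisfies betweenness and is not expected utility, then some coordinate problem has an impostor.
\item[(c)] The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ is expected utility;
\item[(ii)] every decision problem has a consistent loss;
\item[(iii)] every decision problem with finitely many actions has a consistent criterion;
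\item[(iv)] $\rho$ is learnable without certificates.
\end{enumerate}
\end{enumerate}
\end{theorem}

There are thus three regimes. Under expected utility, policies can be scored one at a time. Under the remaining betweenness preferences they cannot, but the oracle is learnable by comparing pairs. Without betweenness it is not learnable. The middle regime is created by the choice of action. With a single action, quantiles and expectiles are minimizers of familiar losses.

The learner in part (a) also shows what to condition on. It tests each policy on events defined jointly by its own certificate and that of a rival. No record contains these events.

\begin{remark}[CVaR]
\citet{zhu} suggest CVaR as another notion of safety. Its level sets are not convex \citep{gneiting}, and the necessity proof in part (a) does not use regularity. So policies with CVaR certificates are not learnable. If the policy reports a quantile instead, the objective $\E[\nu(X)-(\nu(X)-u(a(X),Y))_+/\alpha]$ of \citet{rockafellar} selects the CVaR-optimal action at each $x$. For value-at-risk, by Theorem~\ref{thm:var}, no statistic of the chosen action can play this role.
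\end{remark}

\section{Risk-Averse Learning by Duels}\label{sec:algo}

In this section we give an explicit learner with a parametric rate. We are given i.i.d.\ samples $(x_i,y_i)_{i\le n}$ and a class $\mathcal H$ of $N$ policies, which need not contain an oracle.

\begin{assumption}\label{ass}
There are a known function $\psi:[0,1]^2\to[-1,1]$ and constants $0<c_1\le1\le c_2$ such that, for almost every $x$ and all $a\in\mathcal A$ and $v\in[0,1]$,
\[
\Gamma_a(x,v):=\E[\psi(u(a,Y),v)\mid X=x]=\kappa\,(\rho_a(x)-v)\quad\text{for some }\kappa=\kappa_a(x,v)\in[c_1,c_2].
\]
\end{assumption}

For value-at-risk, take $\psi(z,v)=\alpha-\mathbf 1\{z<v\}$. The assumption then holds if the conditional utility densities lie in $[c_1,c_2]$. In particular it holds in Theorem~\ref{thm:var}(b), where every criterion fails. For the $\alpha$-expectile, take $\psi(z,v)=\alpha(z-v)_+-(1-\alpha)(v-z)_+$. It then holds for every distribution, with $c_1=\alpha$ and $c_2=1$.

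For policies $h=(a,\nu)$ and $h'=(a',\nu')$, let $b(x)$ be the action of the one with the larger certificate at $x$. The \emph{duel payoff} to $h$ is
\begin{equation}\label{eq:duel}
\boxed{\ \Phi(h,h';x,y)=\bigl(\nu(x)-\nu'(x)\bigr)\,\psi\Bigl(u(b(x),y),\ \frac{\nu(x)+\nu'(x)}2\Bigr).\ }
\end{equation}
It is zero when the certificates agree, and it is antisymmetric in $(h,h')$. If the oracle bids higher, its action is worth more than the midpoint. If it bids lower, no action is worth as much as the midpoint. It wins in both cases, and the next lemma makes this quantitative.

\begin{lemma}\label{lem:duel}
Under Assumption~\ref{ass}, with $D(x)=|\nu(x)-\nu'(x)|$,
\[
\E[\Phi(h,h';X,Y)\mid X=x]\ge\tfrac{c_1}2D(x)^2-c_2D(x)\,e_h(x).
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Risk-Averse Duel (RAD)}\label{alg}
\KwIn{Policy class $\mathcal H$, function $\psi$, samples $(x_i,y_i)_{i\le n}$}
Let $\hat\nu$ be the certificate of a policy in $\displaystyle\argmax_{h\in\mathcal H}\min_{h'\in\mathcal H}\sum_{i}\Phi(h,h';x_i,y_i)$\;
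Let $\hat a$ maximize $\sum_i\psi\bigl(u(a(x_i),y_i),\hat\nu(x_i)\bigr)$ over the action maps $a$ of $\mathcal H$\;
\KwOut{$\hat h=(\hat a,\hat\nu)$ and $\hat C(x)=\{y:u(\hat a(x),y)\ge\hat\nu(x)\}$}
\end{algorithm}

\begin{theorem}[Finite-Sample Oracle Inequality]\label{thm:duel}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies
\[
\E_X[e_{\hat h}(X)]\le\eps_n:=\frac{c_2}{c_1^2}\left(16\,c_2\min_{h\in\mathcal H}\|e_h\|_2+33\sqrt{\frac{\log(4N^2/\delta)}n}\right),
\]
where $\|\cdot\|_2$ is the $L^2$ norm under the law of $X$.
\end{theorem}

The bound does not involve the sizes of the feature, action or label spaces. The class has to approximate only the optimal action and its value. It does not have to model the other actions.

\begin{corollary}\label{cor}
For value-at-risk, on the same event and for every function $S$ of the feature,
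\[
\E\,\bigl|\PP\bigl(Y\in\hat C(X)\mid S(X)\bigr)-(1-\alpha)\bigr|\le c_2\,\eps_n,
\]
where $(X,Y)$ is a fresh draw and the sample is held fixed.
\end{corollary}

One may take $S(x)=x$, or $S=\hat a$, or the max-min action of $\hat C$. The last two choices give approximate action-conditional coverage, averaged over actions, on continuous and combinatorial action spaces.

\section{Conclusion and Discussion}

Strengthening a guarantee that conditions on a policy's own outputs cannot identify the value-at-risk oracle. Among regular preferences, evaluating policies one at a time works only for expected utility, whereas pairwise comparison works whenever learning is possible. Action-conditional guarantees remain useful checks, but they cannot establish pointwise optimality, whatever objective accompanies them.

Our positive results have limits. They need a class that contains or approximates the oracle, and for value-at-risk they need Assumption~\ref{ass}. Corollary~\ref{cor} is therefore not a distribution-free coverage guarantee. Algorithm~\ref{alg} takes $O(nN^2)$ time, and we leave open how to solve the duel efficiently over large parametric classes.

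\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:prob}}

The impostors of Theorems~\ref{thm:var} and~\ref{thm:char} all come from the following construction.

\begin{lemma}[Cycle Construction]\label{lem:cycle}
Let $r,s$ be positive integers, $p=s/(r+s)$, $\bar p\in(p,1)$ and $\eta\in(0,1)$. Let $G_\circ$ and $G_k^-,G_k^+$ $(k\in\Z)$ be lotteries, and put $F_k=\bar pG_k^-+(1-\bar p)G_k^+$. There are an integer $K$ and a joint law of $X=(A_0,L_0,A_1,L_1)\in([K]\times\Z)^2$ and $Y\in[0,1]^K$ such that:
\begin{enumerate}
\item $(A_0,L_0,Y)$ and $(A_1,L_1,Y)$ have the same law.
\item $A_0\ne A_1$, and $L_1-L_0$ equals $r$ with probability $p$ and $-s$ otherwise.
\item Given $X$, the coordinate $Y_{A_0}$ has law $F_{L_0}$.
\item Given $X$, the coordinate $Y_{A_1}$ has law $G^-_{L_1}$ if $L_1>L_0$, and a mixture of $G^-_{L_1}$ and $G^+_{L_1}$ otherwise.
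\item Given $X$, every other coordinate has a law of the form $(1-\eta)G_\circ+\eta H$ with $H$ a lottery.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a multiple $m\ge3$ of $r+s$, and then $\zeta>0$, so that $e^{\zeta m(r+s)}pm/(m-1)\le\bar p$. Indices $i$ are taken modulo $m$.

\emph{Levels.} Consider the closed integer walks $(l_i)_{i\in\Z/m\Z}$ all of whose increments $l_i-l_{i-1}$ lie in $\{r,-s\}$. The increments sum to zero, so exactly $pm$ of them equal $r$. Draw such a walk $L$ with probability proportional to $\exp(-\zeta\max_i|l_i|)$. These weights are summable and invariant under cyclic shifts of the index.

The walks with given values of $L_0$ and $L_1$ correspond to the arrangements of the other $m-1$ increments, at most $pm$ of which equal $r$. Their weights differ by a factor of at most $e^{\zeta m(r+s)}$. Hence
\[
\pi(L_0,L_1):=\PP(L_{-1}<L_0\mid L_0,L_1)\le e^{\zeta m(r+s)}\frac{pm}{m-1}\le\bar p .
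\]

\emph{Marks.} Given $L$, draw independent marks $M_i\in\{-,+\}$. If $L_{i-1}<L_i$, set $M_i=-$. Otherwise set $M_i=-$ with probability $(\bar p-\pi_i)/(1-\pi_i)$, where $\pi_i=\pi(L_i,L_{i+1})$. Then
\begin{equation}\label{eq:mark}
\PP(M_0=-\mid L_0,L_1)=\pi_0+(\bar p-\pi_0)=\bar p .
\end{equation}

\emph{Actions and label.} Choose $K\ge m$ with $(m-2)/(K-2)\le\eta$. Independently of $(L,M)$, let $(A_i)$ be a uniformly random sequence of $m$ distinct actions. Given all of this, draw the coordinates of $Y$ independently. The coordinate $Y_{A_i}$ has law $G^{M_i}_{L_i}$, and the remaining coordinates have law $G_\circ$.

A cyclic shift of $(A_i,L_i,M_i)_i$ preserves its law and does not change the conditional law of $Y$. This gives property 1 and, with the count of upward increments, property 2. Property 3 is \eqref{eq:mark}, and property 4 follows from the definition of $M_1$. Given $X$, an action outside $\{A_0,A_1\}$ lies on the cycle with probability $(m-2)/(K-2)\le\eta$, which gives property 5.
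\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:var}}

In both parts we choose a strictly increasing sequence $(v_k)$ and set $h^*=(A_0,v_{L_0})$ and $h=(A_1,v_{L_1})$. Their records agree by property 1. It remains to check that, given $X$, action $A_0$ has value $v_{L_0}$ and every other action has a smaller value.

\paragraph{(I) Part (a).} Choose a rational $p=s/(r+s)>0$ and a number $\bar p$ with $\alpha/\beta-\eps<p<\bar p<\alpha/\beta$. Take any strictly increasing $v_k\in(1-\eps,1)$, and apply Lemma~\ref{lem:cycle} with
\[
G_k^+=\delta_{v_k},\qquad G_k^-=\beta\delta_0+(1-\beta)\delta_{v_k},\qquad G_\circ=\delta_0,\qquad\eta=\tfrac12 .
\]
Action $A_0$ yields $0$ with probability $\bar p\beta<\alpha$ and $v_{L_0}$ otherwise, so its value is $v_{L_0}$. If $L_1>L_0$, which happens with probability $p$, action $A_1$ yields $0$ with probability $\beta>\alpha$ and has value $0$. If $L_1<L_0$, its utility is at most $v_{L_1}<v_{L_0}$. Every other action yields $0$ with probability at least $1/2>\alpha$ and has value $0$.

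\paragraph{(II) Part (b).} Let $I=[\frac12,\frac12+\frac\alpha2]$. For $w\in I$ and $\sigma\in\{\frac13,1\}$, let $G(w,\sigma)$ have the continuous distribution function that equals $\alpha+\sigma(v-w)$ on $I$, equals $0$ at $0$ and $1$ at $1$, and is linear on the two remaining intervals. On $I$ this function lies in $[\alpha/2,3\alpha/2]$. So the density of $G(w,\sigma)$ lies in $[\alpha/2,3]$, and its value-at-risk is $w$.

Choose $(v_k)$ with gaps $\Delta_k=v_k-v_{k-1}$ proportional to $0.9^{|k|}$, inside a sufficiently short interval at the center of $I$. Put
\[
w_k^-=v_k-\tfrac32\Delta_{k+1},\quad w_k^+=v_k+\tfrac34\Delta_{k+1},\qquad G_k^-=G(w_k^-,\tfrac13),\quad G_k^+=G(w_k^+,1).
\]
Then $w_k^+<v_{k+1}$, and $w_k^-<v_{k-1}$ because $\Delta_{k+1}\ge0.9\Delta_k$. Apply Lemma~\ref{lem:cycle} with $r=s=1$, $\bar p=3/5$, $G_\circ$ uniform, and $\eta$ such that $(1-\eta)/2>\alpha$. All conditional utility laws are mixtures of the lotteries above, so their densities lie in $[\alpha/2,3]$. The distribution function of $F_k$ at $v_k$ equals
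\[
\alpha+\tfrac35\cdot\tfrac13\cdot\tfrac32\Delta_{k+1}-\tfrac25\cdot\tfrac34\Delta_{k+1}=\alpha,
\]
so $A_0$ has value $v_{L_0}$. If $L_1=L_0+1$, action $A_1$ has value $w^-_{L_0+1}<v_{L_0}$. If $L_1=L_0-1$, its value is at most $w^+_{L_0-1}<v_{L_0}$. Every other action falls below $1/2$ with probability greater than $\alpha$, so its value is below $1/2$. \qed

\subsubsection{Proof of Remark~\ref{rem:finite}}

In part (a), condition on $|L_0|\le k$. This does not change the law of $Y$ given $X$. Only the values $v_j$ with $|j|\le k+m(r+s)$ now occur, and we may take them equally spaced. Each record moves by at most $\PP(|L_0|>k)=O(e^{-\zeta k})$ in total variation, which proves the claims about records.

With $D=|v_{L_0}-v_{L_1}|$, the payoff $\Phi(h^*,h)$ in \eqref{eq:duel} has absolute value at most $D$. Its conditional mean is $D(\beta-\alpha)$ if $L_1>L_0$ and $D(\alpha-\bar p\beta)$ otherwise. Since $D$ is $r$ or $s$ times the spacing, Hoeffding's inequality shows that the sign of the average payoff identifies $h^*$, at any fixed confidence, from a sample size independent of $k$. \qed

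\subsubsection{Proof of Proposition~\ref{prop:bits}}

Let $z_j=\alpha-q(y_j=0)$. The optimal action is the largest $j$ with $z_j\ge0$, or $0$ if there is none. The product law with $z=0$ has full support. So for $z$ near $0$ there is a law $q_z$, affine in $z$, with these marginals. Write $\E_{q_z}\ell(r,Y)=b_r+\sum_jw_{r,j}z_j$.

For $\sigma\in\{\pm1\}^K$ take $z_j=\sigma_jt^j$. For small $t>0$, the set $\mathcal R_\sigma$ of minimizers consists of the reports that minimize $(b_r,\sigma_1w_{r,1},\dots,\sigma_Kw_{r,K})$ lexicographically. We claim that these $2^K$ nonempty sets are disjoint.

Suppose $r\in\mathcal R_\sigma\cap\mathcal R_{\sigma'}$, where $\sigma$ and $\sigma'$ first differ at $j$. Among the reports that survive the comparisons before coordinate $j$, the report $r$ both minimizes and maximizes $w_{\cdot,j}$. So $w_{\cdot,j}$ is constant on those reports. The two sign patterns $(\sigma_1,\dots,\sigma_{j-1},\pm1,-1,\dots,-1)$ then have the same minimizers. But the optimal action is $j$ for one pattern and smaller than $j$ for the other, a contradiction.

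The bound is attained by $\mathcal R=\{0,1\}^K$ and $\ell(r,y)=\sum_jr_j(1-y_j-\alpha)$, with $d(r)$ the largest $j$ such that $r_j=1$, and $d(0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Let $B_t=(1-t)\delta_0+t\delta_1$. By regularity, $t\mapsto\rho(B_t)$ is an increasing homeomorphism of $[0,1]$. Define $\tau(F)$ by $\rho(B_{\tau(F)})=\rho(F)$. Then $\tau$ is continuous and orders lotteries as $\rho$ does. If $\tau$ is affine on finitely supported lotteries, then by continuity $\tau(F)=\int\phi\,dF$ for all $F$, where $\phi(z)=\tau(\delta_z)$. In that case $\rho$ is expected utility.

Under betweenness, $\rho$ is monotone along every segment of lotteries, because it is continuous there and its level sets are intervals. Hence its sublevel and superlevel sets, strict or not, are convex. The closed ones contain arbitrary mixtures of their members.

\subsubsection{Proof of Part (a)}

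\paragraph{(I) A uniform form of betweenness.} Assume betweenness. If $\rho(F)<v\le1$, $\rho(G)\le v$ and $\lambda\in(0,1]$, then $\rho(\lambda F+(1-\lambda)G)<v$. Indeed, mixing a little $\delta_1$ into $F$ keeps its value below $v$. This strictly raises the value of the mixture, which nevertheless remains at most $v$. The space of lotteries is compact, so for each $\eps\in(0,1)$ there is $\omega\in(0,\eps]$ such that, for all $v\in[0,1]$,
\begin{equation}\label{eq:unif}
\rho(F)\le v-\eps,\quad\rho(G)\le v,\quad\lambda\in[\eps,1]\quad\Longrightarrow\quad\rho(\lambda F+(1-\lambda)G)\le v-\omega .
\end{equation}

\paragraph{(II) The learner.} Choose $\gamma<\omega/6$ with $1/\gamma$ an integer. Partition $[0,1]$ into intervals $I_i$ with endpoints $(i-1)\gamma$ and $i\gamma$. Two policies $h=(a,\nu)$ and $h'=(a',\nu')$ define cells $S=\{x:\nu(x)\in I_i,\ \nu'(x)\in I_j\}$. Call a cell \emph{heavy} if it contains at least $n\eps\gamma^2$ sample points. Let $F_{a,S}$ be the law of $u(a(X),Y)$ given $X\in S$, and let $\hat F_{a,S}$ be its empirical version. The learner outputs any $h\in\mathcal H$ such that, for every $h'\in\mathcal H$ and every heavy cell of the pair,
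\begin{equation}\label{eq:test}
\rho(\hat F_{a,S})\ge(i-2)\gamma\qquad\text{and}\qquad\rho(\hat F_{a',S})\le(i+1)\gamma .
\end{equation}
If there is no such policy, its output is arbitrary.

The map $\rho$ is uniformly continuous in the L\'evy metric, which is bounded by the Kolmogorov distance. Apply Hoeffding's inequality to the cell counts, and the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on which points fall in a cell. A union bound over the $N^2\gamma^{-2}$ cells shows that $n=O_{\rho,\eps}(\log(2N/\delta))$ samples give the following with probability $1-\delta$. Every cell of probability at least $2\eps\gamma^2$ is heavy. On every heavy cell, both empirical values in \eqref{eq:test} are within $\gamma$ of their population values.

\paragraph{(III) Its error.} Work on this event. An oracle $h^*=(a^*,\nu^*)\in\mathcal H$ passes \eqref{eq:test}. On a cell where $\nu^*\in I_i$, its action has value at least $(i-1)\gamma$ at almost every $x$, and every action has value at most $i\gamma$. Both bounds pass to mixtures.

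Let $h=(a,\nu)$ be the output, and let $S$ be a heavy cell on which $\nu\in I_i$ and $\nu^*\in I_j$. The same reasoning and \eqref{eq:test} give
\[
(i-3)\gamma\le\rho(F_{a,S})\le j\gamma,\qquad(j-1)\gamma\le\rho(F_{a^*,S})\le(i+2)\gamma .
\]
Thus $|i-j|\le3$. It follows that $|\nu-\nu^*|\le4\gamma$ on $S$, and that $\rho(F_{a,S})\ge(j-6)\gamma>j\gamma-\omega$. By \eqref{eq:unif} with $v=j\gamma$, the part of $S$ where $\rho_{a(x)}(x)\le j\gamma-\eps$ has conditional probability less than $\eps$. The mean regret on $S$ is therefore at most $2\eps$. The cells of $(h,h^*)$ that are not heavy have total probability at most $2\eps$, and $e_h\le2$. Altogether $\E[e_h(X)]\le4\gamma+2\eps+4\eps\le7\eps$. Rescaling $\eps$ proves learnability.

\paragraph{(IV) Necessity.} We use a standard hidden-type argument. Given label laws $Q_0,Q_1$ and $\lambda\in(0,1)$, let $X$ be uniform on a large finite set $\mathcal X$. In the \emph{pooled} model, every $x$ has label law $\lambda Q_0+(1-\lambda)Q_1$. In the \emph{split} model, each $x$ is independently assigned $Q_0$ with probability $\lambda$ and $Q_1$ otherwise. When the $n$ sampled features are distinct, the two models give the same law of the labels, after averaging over the assignment. So the laws of the sample differ by at most $n^2/|\mathcal X|$ in total variation.

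Suppose $\rho(F)=\rho(G)=v$ but $\rho(\lambda F+(1-\lambda)G)=v'\ne v$. Take one action with $u(a,y)=y$, take $Q_0=F$ and $Q_1=G$, and let $\mathcal H$ consist of the constant certificates $v$ and $v'$. The oracle is $v'$ in the pooled model and $v$ under every assignment in the split model. For $\eps<|v-v'|/2$, no output has error at most $\eps$ in both. With $\delta=1/4$, letting $|\mathcal X|\to\infty$ contradicts learnability. \qed

\subsubsection{Proof of Part (b)}

We find two families of lotteries that measure differences in value on non-proportional scales. We then use one scale for gains and the other for losses, and apply Lemma~\ref{lem:cycle}.

\paragraph{(I) Local utilities.} For each $t\in(0,1)$ there is a function $g(\cdot,t):[0,1]\to[0,1]$, with $g(0,t)=0$ and $g(1,t)=1$, such that for all finitely supported $F$
\begin{equation}\label{eq:dekel}
T_t(F):=\int g(z,t)\,dF(z)-t\quad\text{has the same sign as}\quad\tau(F)-t .
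\end{equation}
This is the representation of \citet{dekel}. To prove it, fix a finite set $Z\supseteq\{0,1\}$ and work in the simplex of lotteries on $Z$. The sets $\{\tau<t\}$ and $\{\tau>t\}$ are nonempty, disjoint, convex and relatively open. So some nonconstant affine $T$ is nonpositive on the first and nonnegative on the second. A lottery of level $t$ is a limit of points of both sets, obtained by mixing in $\delta_0$ or $\delta_1$. Hence $T$ vanishes on $\{\tau=t\}$.

If $\tau(F)>t$, then a proper mixture of $F$ and $\delta_0$ has level $t$, so $T(F)$ is a negative multiple of $T(\delta_0)$. Since $T$ cannot vanish on a nonempty relatively open set, $T>0$ on $\{\tau>t\}$. Symmetrically, $T<0$ on $\{\tau<t\}$. Normalize so that $T(\delta_1)-T(\delta_0)=1$. Then $T(B_t)=0$ gives $T(\delta_0)=-t$, and we set $g(z,t)=T(\delta_z)+t$.

This value does not depend on $Z$, since it is determined by a level-$t$ mixture of $\delta_z$ with $\delta_0$ or $\delta_1$. Moving a little mass of $B_t$ from $0$ to $z$, or from $1$ to $z$, shows that $0\le g(z,t)\le1$.

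\paragraph{(II) Two scales.} If $g(z,t)$ did not depend on $t$ for any $z$, then \eqref{eq:dekel} would make $\tau$ affine and $\rho$ would be expected utility. So fix $z$ and a compact interval $I\subset(0,1)$ on which $g(z,\cdot)$ is not constant. Choose $c>0$ with $I\subset(c,1-c)$. For $t\in I$ put
\[
\chi(t)=t-c\,g(z,t)\in(0,1-c),\qquad H_t=c\,\delta_z+\chi(t)\,\delta_1+(1-c-\chi(t))\,\delta_0 .
\]
For $t,t'\in I$ we have
\begin{equation}\label{eq:scales}
T_t(B_{t'})=t'-t,\qquad T_t(H_{t'})=\chi(t')-\chi(t).
\end{equation}
In particular $\tau(H_t)=t$. Thus $\chi$ inverts the continuous, strictly increasing map $q\mapsto\tau(c\delta_z+q\delta_1+(1-c-q)\delta_0)$. So $\chi$ is continuous and strictly increasing.

\paragraph{(III) A ladder of levels.} For an increasing sequence $(t_k)$ in $I$, let $\overline\Delta_k$ and $\underline\Delta_k$ be the larger and the smaller of $t_k-t_{k-1}$ and $\chi(t_k)-\chi(t_{k-1})$. We construct $\Lambda>1$ and a strictly increasing $(t_k)_{k\in\Z}$ with
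\begin{equation}\label{eq:ladder}
\overline\Delta_{k+1}>\Lambda\,\underline\Delta_k\quad\text{for all }k\in\Z .
\end{equation}
Parametrize $I$ by $\sigma=t+\chi(t)$. As functions of $\sigma$, both $t$ and $\chi$ are increasing and $1$-Lipschitz, and their difference $c\,g(z,t)$ is not constant. Hence there is an interior point $\sigma_*$ at which both are differentiable, with distinct derivatives $\overline d>\underline d\ge0$ in some order. Choose $\theta\in(0,1)$ and $\Lambda>1$ with $\theta\overline d>\Lambda\underline d$.

For $k\ge0$ let $t_k$ correspond to $\sigma=\sigma_*-b\theta^k$. As $b\downarrow0$, differentiability at $\sigma_*$ gives, uniformly in $k\ge1$,
\[
\overline\Delta_k=(\overline d+o(1))\,b\theta^{k-1}(1-\theta),\qquad\underline\Delta_k=(\underline d+o(1))\,b\theta^{k-1}(1-\theta).
\]
So \eqref{eq:ladder} holds for all $k\ge1$ once $b$ is small. For $k=0,-1,\dots$ in turn, choose $t_{k-1}<t_k$ in the interior of $I$, close enough to $t_k$ that \eqref{eq:ladder} holds.

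\paragraph{(IV) The impostor.} Put $\bar p=\Lambda/(1+\Lambda)>1/2$. By \eqref{eq:scales} we can pick $\tilde G_k^\pm\in\{B_{t_{k\pm1}},H_{t_{k\pm1}}\}$ with $T_{t_k}(\tilde G_k^+)=\overline\Delta_{k+1}$ and $T_{t_k}(\tilde G_k^-)=-\underline\Delta_k$. By \eqref{eq:dekel} and \eqref{eq:ladder},
\[
\tau\bigl(\bar p\,\tilde G_k^-+(1-\bar p)\,\tilde G_k^+\bigr)>t_k .
\]
By continuity there is $\mu_k\in(0,1)$ such that $G_k^\pm=(1-\mu_k)\tilde G_k^\pm+\mu_k\delta_0$ satisfy $\tau(\bar pG_k^-+(1-\bar p)G_k^+)=t_k$. By strict monotonicity, $\tau(G_k^-)<t_{k-1}$ and $\tau(G_k^+)<t_{k+1}$.

Apply Lemma~\ref{lem:cycle} with $r=s=1$, $G_\circ=\delta_0$ and $\eta=c$. Condition on $X$ and write $k=L_0$. Action $A_0$ has level $t_k$. If $L_1=k+1$, action $A_1$ has level $\tau(G_{k+1}^-)<t_k$. If $L_1=k-1$, its law is a mixture of $G_{k-1}^-$ and $G_{k-1}^+$. Both have level below $t_k$, so the mixture does too. Every other action is stochastically dominated by $B_c$ and has level at most $c<t_k$. With $v_k=\rho(B_{t_k})$, the policy $(A_0,v_{L_0})$ is therefore an oracle, and $(A_1,v_{L_1})$ is an impostor. \qed

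\subsubsection{Proof of Part (c)}

\emph{(i) implies (ii).} Take $\phi>0$ and use the decision scoring rule $\ell(a,v,y)=\phi(v)^2-2\phi(v)\phi(u(a,y))$; compare \citet{oesterheld}. Its conditional mean is $(\phi(v)-\phi(\rho_a(x)))^2-\phi(\rho_a(x))^2$. This is at least $-\phi(\nu^*(x))^2$, with equality exactly when $v=\rho_a(x)=\nu^*(x)$.

\emph{(ii) implies (iii).} A loss defines a criterion.

\emph{(iii) implies (i).} Suppose betweenness fails, and take $F,G,\lambda,v,v'$ and the one-action problem from step (IV) of part (a). Compare a model with one feature value, whose label law is $\lambda F+(1-\lambda)G$, and a model with two feature values of probabilities $\lambda$ and $1-\lambda$, whose label laws are $F$ and $G$. Each of the constant policies $v$ and $v'$ has the same record in both models. The oracle is $v'$ in the first and $v$ in the second, which contradicts the asymmetry of a consistent criterion. So betweenness holds, and part (b) forces expected utility.

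\emph{(i) implies (iv).} Maximize the empirical mean of $\phi(u(a(X),Y))$ over the class. By Hoeffding's inequality, with probability $1-\delta$ the nonnegative variable $\phi(\nu^*(X))-\phi(\rho_{\hat a(X)}(X))$ has mean $O(\sqrt{\log(2N/\delta)/n})$. Markov's inequality and the uniform continuity of $\phi^{-1}$ then make the regret uniformly small.

\emph{(iv) implies (i).} Suppose first that $\tau(F)=\tau(G)$ always implies $\tau(\frac{F+H}2)=\tau(\frac{G+H}2)$ for all $H$. This is the independence axiom of \citet{herstein}. Applying it twice gives
\[
\tau\bigl(\tfrac{F+H}2\bigr)=\tau\bigl(\tfrac12B_{\tau(F)}+\tfrac12B_{\tau(H)}\bigr)=\tfrac12\tau(F)+\tfrac12\tau(H).
\]
By continuity $\tau$ is affine, so $\rho$ is expected utility.

If $\rho$ is not expected utility, there are therefore $F,G,H$ with $\rho(F)=\rho(G)$ and $\rho(\frac{F+H}2)>\rho(\frac{G+H}2)$. Here $F\ne\delta_0$, since otherwise $G=F$. After mixing a little $\delta_0$ into $F$, we have
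\[
d_0:=\rho\bigl(\tfrac{F+H}2\bigr)-\rho\bigl(\tfrac{G+H}2\bigr)>0,\qquad d_1:=\rho(G)-\rho(F)>0 .
\]
Use the pooled and split models for the two-action coordinate problem, with $Q_0=F\otimes G$, $Q_1=H\otimes H$ and $\lambda=1/2$. Let the class consist of the two constant actions. Action $1$ is optimal in the pooled model, and action $2$ is optimal everywhere in the split model.

Take $\delta=1/4$ and $\eps<\min(d_0/4,d_1/12)$. In the pooled model, with probability at least $3/4$, a successful learner plays action $1$ on at least three quarters of $\mathcal X$. It then does so in the split model with probability at least $3/4-n^2/|\mathcal X|$. With probability tending to one as $|\mathcal X|\to\infty$, at least a third of $\mathcal X$ is assigned $Q_0$. When both events occur, the regret is at least $d_1/12>\eps$. For large $|\mathcal X|$, some assignment therefore makes the learner fail with probability greater than $1/4$. \qed

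\subsection{Proofs for Section~\ref{sec:algo}}

\subsubsection{Proof of Lemma~\ref{lem:duel}}

Fix $x$, omit it from the notation, and let $w=(\nu+\nu')/2$. By Assumption~\ref{ass}, the conditional mean equals $D\kappa z$ with $\kappa\in[c_1,c_2]$, where $z=\rho_a-w$ if $\nu>\nu'$ and $z=w-\rho_{a'}$ otherwise. In the first case $\rho_a\ge\nu-e_h$ and $w=\nu-D/2$. In the second, $\rho_{a'}\le\nu^*\le\nu+e_h$ and $w=\nu+D/2$. In both cases $z\ge D/2-e_h$, so $\kappa z\ge c_1D/2-c_2e_h$. \qed

\subsubsection{Proof of Theorem~\ref{thm:duel}}

Let $h^\circ=(a^\circ,\nu^\circ)$ minimize $\|e_h\|_2$ over $\mathcal H$, with minimum $\eps_0$. Put $\iota=\log(4N^2/\delta)/n$, and write $\hat\Phi$ for the sample mean of the duel payoff.

\paragraph{(I) The certificate.} For $h=(a,\nu)\in\mathcal H$ let $d_h=\|\nu-\nu^\circ\|_2$. Lemma~\ref{lem:duel} and the Cauchy--Schwarz inequality give
\[
\E\,\Phi(h^\circ,h)\ge\tfrac{c_1}2d_h^2-c_2d_h\eps_0\ge\tfrac{c_1}4d_h^2-c_2^2\eps_0^2/c_1 .
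\]
The payoff has absolute value at most $1$ and second moment at most $d_h^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every $h\in\mathcal H$ satisfies
\[
\hat\Phi(h^\circ,h)\ge\E\,\Phi(h^\circ,h)-\sqrt{2d_h^2\iota}-\tfrac43\iota\ge\tfrac{c_1}8d_h^2-\xi,\qquad\xi:=\frac{c_2^2\eps_0^2+6\iota}{c_1}.
\]
Here we used $\sqrt{2d_h^2\iota}\le c_1d_h^2/8+4\iota/c_1$.

In particular $\min_h\hat\Phi(h^\circ,h)\ge-\xi$. So the policy $h_1$ chosen in the first step satisfies $\hat\Phi(h_1,h^\circ)\ge-\xi$. By antisymmetry, $\frac{c_1}8d_{h_1}^2-\xi\le\hat\Phi(h^\circ,h_1)\le\xi$. Therefore
\begin{equation}\label{eq:cert}
\|\hat\nu-\nu^*\|_2\le4\sqrt{\xi/c_1}+\eps_0\le\frac{5c_2\eps_0+10\sqrt\iota}{c_1}.
\end{equation}

\paragraph{(II) The action.} By Hoeffding's inequality, with probability at least $1-\delta/2$ the sample mean of $\psi(u(a(X),Y),\nu(X))$ is within $\sqrt{2\iota}$ of its expectation, for each of the at most $N^2$ pairs of an action map and a certificate from $\mathcal H$. Hence
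\[
\E_X\Gamma_{\hat a(X)}(X,\hat\nu(X))\ge\E_X\Gamma_{a^\circ(X)}(X,\hat\nu(X))-3\sqrt\iota .
\]
Let $f(x)=|\hat\nu(x)-\nu^*(x)|$ and $R(x)=\nu^*(x)-\rho_{\hat a(x)}(x)$. By Assumption~\ref{ass}, the integrand on the left is at most $-c_1R+c_2f$, and the one on the right is at least $-c_2(e_{h^\circ}+f)$. So $c_1\E R\le2c_2\E f+c_2\eps_0+3\sqrt\iota$. Together with \eqref{eq:cert},
\[
\E\,e_{\hat h}=\E f+\E R\le\frac{3c_2}{c_1}\cdot\frac{5c_2\eps_0+10\sqrt\iota}{c_1}+\frac{c_2\eps_0+3\sqrt\iota}{c_1}\le\frac{c_2}{c_1^2}\bigl(16c_2\eps_0+33\sqrt\iota\bigr).
\]
The two events hold together with probability at least $1-\delta$. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

For $\psi(z,v)=\alpha-\mathbf 1\{z<v\}$ we have $\PP(Y\in\hat C(X)\mid X=x)-(1-\alpha)=\Gamma_{\hat a(x)}(x,\hat\nu(x))$. Its absolute value is at most $c_2|\rho_{\hat a(x)}(x)-\hat\nu(x)|\le c_2e_{\hat h}(x)$. Theorem~\ref{thm:duel} gives the claim for $S(x)=x$, and Jensen's inequality gives it for every $S$. \qed

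\end{document}
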